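\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SL}{\mathcal{SL}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ex}{\varepsilon}
\DeclareMathOperator{\main}{main}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\title{The Avoider-Enforcer game on linear hypergraphs of rank 3\\ when Enforcer plays last}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Avoider-Enforcer game, two players alternately pick the vertices of a hypergraph, and Avoider loses if she ends up owning an edge. Galliot, Gledel and Parreau solved the game on linear hypergraphs of rank 3 when Avoider makes the last move. We settle the other case: up to simple reductions and finitely many exceptional components, Avoider wins on a linear hypergraph of rank 3 with Enforcer playing last if and only if she wins as last player once at most one vertex is deleted. The outcome of every linear hypergraph of rank 3 can therefore be computed in linear time. We also show that Enforcer wins on all such hypergraphs of minimum degree at least 4, which proves a conjecture of the same authors with the best possible constant.
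\end{abstract}

\section{Introduction}

In a positional game \cite{HJ,ES}, two players alternately pick unclaimed vertices of a hypergraph, and a player \emph{fills} an edge by picking all its vertices. In the \emph{Maker-Breaker} convention, Maker wins if she fills an edge. In the \emph{Avoider-Enforcer} convention, which goes back to Lu \cite{Lu}, Avoider loses if she does. A basic question is how hard it is to find the winner when the edges are small.

For Maker-Breaker games, the answer is known. Kutz \cite{Kutz} gave a polynomial-time algorithm for hypergraphs of rank 3 that are \emph{linear}, meaning that no two edges have two common vertices. Galliot, Gravier and Sivignon \cite{GGS} removed the linearity assumption (see also \cite{Bahack}), and Galliot \cite{Galliot} proved PSPACE-completeness for rank 4.

Avoider-Enforcer games were shown to be NP-hard by Miltzow and Stojakovi\'c \cite{MS} and PSPACE-complete by Gledel and Oijid \cite{GO}. The work closest to ours is that of Galliot, Gledel and Parreau \cite{GGP}, who showed that these games are best classified by who makes the last move. They solved rank 2, as well as linear hypergraphs of rank 3 with Avoider playing last. They left open the case where Enforcer plays last. This case contains the previous one, since Avoider wins on $H$ as last player if and only if she wins as second-to-last player on $H$ plus an isolated edge of size 1. They conjectured that some constant minimum degree $d$ guarantees a win for Enforcer as last player on linear hypergraphs of rank 3. They showed that $d=3$ does not suffice, and that $d=4$ does in the presence of a cut vertex.

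\medskip
\noindent\textbf{Our contribution.} We complete the solution of the game on linear hypergraphs of rank 3. When Enforcer plays last, Avoider can leave him a vertex of her choice. She therefore wins if there is an \emph{apex}, that is, a vertex whose deletion leaves a hypergraph on which she wins as last player. It was observed in \cite{GGP} that she sometimes wins without an apex. We prove that, after removing leaf-edges of size 3 and shortening long unbranched paths, this happens for only finitely many connected linear hypergraphs of rank 3 (Theorem~\ref{thm:main}). This gives a linear-time algorithm for the outcome of linear hypergraphs of rank 3, whoever plays last (Corollary~\ref{cor:main}). We bound the size of the exceptions explicitly but do not list them, and the constant in the running time is very large. We do show that an exception has at most six edges of size 2, which is tight. We also prove the conjecture above with the optimal value $d=4$ (Theorem~\ref{thm:degree}).

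Section~\ref{sec:general} contains the general tools. The conjecture is proved in Section~\ref{sec:degree} and the characterisation in Section~\ref{sec:main}.

\section{General results}\label{sec:general}

\subsection{Definitions and notations}

\paragraph{Hypergraphs.} A hypergraph $H$ has $n(H)$ vertices and $m(H)$ edges. It is \emph{even} or \emph{odd} according to the parity of $n(H)$, and has \emph{rank 3} if no edge has more than three vertices. A \emph{$j$-edge} is an edge of size $j$. We call 2-edges \emph{roots}, and write $k(H)$ for their number. A \emph{board} is a linear hypergraph whose edges have size 2 or 3. Subhypergraphs need not be induced, and \emph{disjoint} means vertex-disjoint. We write $H-e$ for $H$ without the edge $e$, all vertices being kept. The path and cycle graphs on $j$ vertices are denoted by $P_j$ and $C_j$.

A \emph{leaf-edge} has at most one vertex of degree larger than 1. To \emph{reduce} a board is to delete repeatedly a leaf-edge of size 3 along with two of its vertices of degree 1. A board with no such edge is \emph{reduced}. A \emph{cycle} is obtained from some $C_j$, $j\ge3$, by adding a new vertex to each edge. For $j=3$, making the three new vertices a fourth edge gives the \emph{prism}. A \emph{nunchaku} is obtained from some $P_j$, $j\ge3$, by adding a new vertex to each edge except the first and the last.

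\paragraph{Games.} The game lasts until all vertices are picked, so the second-to-last player starts if and only if $H$ is even. When Avoider picks $x$, play continues on $H^{+x}$, obtained by removing $x$ from the vertex set and from every edge. When Enforcer picks $y$, it continues on $H^{-y}$, obtained by deleting $y$ and the edges containing it. Enforcer wins if the empty edge appears.

A player who wins as last player also wins as second-to-last player \cite{GGP}. Hence the \emph{outcome} $o(H)$ is $\A$ (Avoider always wins), $\E$ (Enforcer always wins) or $\SL$ (the second-to-last player wins). We call $H$ \emph{safe} if $o(H)=\A$, and \emph{unsafe} otherwise. An \emph{apex} of $H$ is a vertex $z$ such that $H^{-z}$ is safe.

\subsection{Known results}

We use the following results from \cite[Sections 2--4]{GGP}, the first two without further mention. Item (d) is an instance of Oijid's Super Lemma, as stated in \cite{GGP}.

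\begin{theorem}[\cite{GGP}]\label{thm:known}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item For a given last player, if Enforcer wins on a subhypergraph of $H$, then he wins on $H$.
\item Taking a disjoint union with a safe hypergraph preserves the outcome. A disjoint union of two unsafe hypergraphs has outcome $\E$.
\item If $H$ has an apex, then $o(H)\ne\E$. If $\{z\}$ is an edge, then $H$ is unsafe, and $o(H)=\SL$ if and only if $z$ is an apex.
\item Deleting a 3-edge along with two of its vertices of degree 1 preserves the outcome.
\item We have $o(P_3)=o(C_5)=\SL$ and $o(C_4)=\E$. A connected graph with outcome other than $\E$ has an apex, or is one of two graphs with five edges ($C_5$ and the bull).
\item A reduced board is safe if and only if each of its components is an isolated vertex, an isolated root, a cycle or a prism.
\end{enumerate}
\end{theorem}

Since isolated vertices are neutral, if $V(H')\subseteq V(H)$ and every edge of $H$ contains an edge of $H'$, then any win for Avoider on $H'$ carries over to $H$, with the same last player.

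\subsection{The excess of a board}

The \emph{excess} of $H$ is $\ex(H)=2m(H)-n(H)$. It has the parity of $H$. For a connected board $H$, let $\mu(H)$ be the cyclomatic number of its vertex-edge incidence graph. That graph has $n+m$ nodes and $3m-k$ edges, so
\[\ex(H)=\mu(H)+k(H)-1.\]
In particular, connected subhypergraphs of $H$ have excess at most $\ex(H)$. If $\mu(H)=0$, then $H$ is a \emph{tree}, which we call \emph{rootless} if $k(H)=0$ and \emph{rooted} if $k(H)=1$. A tree with at least two edges has at least two leaf-edges. Theorem~\ref{thm:known}(d,f) gives the first sentence of the next lemma, and the rest follows by adding leaf-edges one at a time.

\begin{lemma}\label{lem:safe}
The connected safe boards are the rootless trees ($\ex=-1$), the rooted trees ($\ex=0$), and the boards that reduce to a cycle ($\ex=0$) or to the prism ($\ex=2$). Only the first kind is odd, and only the second has a root. In all of them, at least half of the vertices have degree at most 2. A rooted tree with $t$ edges of size 3 has $2t+2$ vertices, at least $t+2$ of which have degree 1.
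\end{lemma}

Thus a connected board is unsafe if it has two roots, or one root and $\mu\geq1$.

In a reduced connected board with at least two edges, each edge has at most one vertex of degree 1. If $m_0$ edges have none, then $m-m_0$ vertices have degree 1. Since $\sum_v(\deg v-2)=3m-k-2n$, we get
\begin{equation}\label{eq:id}
2\ex=k+m_0+\sum_{\deg v\ge3}(\deg v-2).
\end{equation}

A \emph{circuit} is an unsafe board whose other subhypergraphs are all safe. Nunchakus are circuits. A connected board with two roots contains a nunchaku, given by a shortest walk between two distinct roots.

\begin{lemma}\label{lem:circuit}
A circuit is connected and reduced, with excess 1 and maximum degree at most 4. If it has no root, then it has at least four edges.
\end{lemma}

\begin{proof}
A circuit $C$ is connected and reduced by minimality. It is odd, since otherwise Enforcer's winning first move $y$ as second-to-last player would leave an unsafe $C^{-y}$. So $\ex(C)$ is odd and positive. If $\ex(C)\geq3$, then deleting an edge leaves a safe board of positive excess, so $C$ contains a prism. Deleting an edge of this prism leaves a connected board of odd positive excess, which is unsafe, a contradiction. The degree bound follows from \eqref{eq:id}. Finally, $m\le3$ edges of size 3 in a board cover at least $2m$ vertices.
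\end{proof}

\begin{lemma}\label{lem:delete}
Let $H$ be a connected board, and delete a nonempty set of vertices that meets $d$ edges. If the result is safe, then $\ex(H)\le6d$. If it has exactly one unsafe component, then that component has excess at least $\ex(H)-6d$.
\end{lemma}

\begin{proof}
The result has excess at least $\ex(H)-2d$ and at most $2d$ components. Each safe component has excess at most 2.
\end{proof}

The next lemma allows us to change the parity of a subhypergraph.

\begin{lemma}\label{lem:ear}
Let $H$ be a reduced connected board, and let $F$ be a nonempty connected subhypergraph that is not spanning. Then $F$ lies in a connected subhypergraph of excess $\ex(F)+1$.
\end{lemma}

\begin{proof}
As long as possible, add to $F$ a 3-edge that brings exactly two new vertices. This preserves the excess. If at some stage an edge of $H$ has exactly one vertex outside the current subhypergraph, then adding it concludes. Otherwise, the process ends with a spanning subhypergraph. Let $c,d$ be the last two vertices added. As $H$ is reduced, one of them lies in a second edge, which avoids the other by linearity. That edge had exactly one outside vertex before the last step, a contradiction.
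\end{proof}

\subsection{Boards without an apex}

We call a nonempty connected board \emph{exceptional} if it has no apex and its outcome is not $\E$. Reducing an exceptional board keeps it exceptional, and preserves $k$ and $\ex$. An unsafe board $F$ with $o(F)\ne\E$ has exactly one unsafe component, denoted by $\main(F)$. If $F$ has no apex, then $\main(F)$ is exceptional.

\begin{lemma}\label{lem:move}
Let $F$ be a nonempty even board with no apex and $o(F)\ne\E$. Then some vertex $x$ lies in no root and satisfies $o(F^{+x})\ne\E$. Moreover, $F^{+x}$ is a board with no apex.
\end{lemma}

\begin{proof}
Let $x$ be Avoider's winning first move as second-to-last player. For $u\ne x$, each edge of $F^{-u}$ contains an edge of $F^{+x-u}$, so the latter is unsafe. Hence $F^{+x}$ has no apex. By Theorem~\ref{thm:known}(c), it has no 1-edge, so $x$ lies in no root.
\end{proof}

\begin{lemma}[Descent Lemma]\label{lem:descent}
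Let $H$ be a reduced exceptional board, and let $F$ be an exceptional subhypergraph that is even or not spanning. Then there is an exceptional board $H'$ with $n(H')<n(H)$, $k(H')>k(F)$ and $\ex(H')>\ex(F)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ear} we may assume that $F$ is even, and then also that it is reduced. Let $H'=F^{+x}$ be given by Lemma~\ref{lem:move}. We only need to check that $H'$ is connected. Each component $S$ of $H'$ contains a root $e\setminus\{x\}$ with $x\in e\in E(F)$. If $S$ were safe, it would be a rooted tree. Then $S$ would either be this single root or have a leaf-edge of size 3, and in both cases $F$ would not be reduced. So all components are unsafe, and there is only one.
\end{proof}

\subsection{Shortening long threads}

In this subsection, hypergraphs are arbitrary.

\begin{lemma}\label{lem:tail}
Let $R$ be a hypergraph and $\varnothing\neq X\subseteq V(R)$. Let $H_1$ be $R$ plus the edge $X$. Let $H_2$ be $R$ plus two new vertices $p,q$ and the edges $X\cup\{p\}$ and $\{p,q\}$. Then $o(H_1)=o(H_2)$.
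\end{lemma}

\begin{proof}
A win for Avoider on $H_1$ carries over to $H_1$ plus the isolated root $\{p,q\}$, hence to $H_2$. Conversely, suppose that Enforcer wins on $H_1$, and let him follow his strategy on $H_2$.

Assume that he is second-to-last. If Avoider picks $p$ or $q$ before $V(R)$ is exhausted, she creates a 1-edge and loses. Otherwise, he finally picks $q$ and she picks $p$, so he wins.

Assume that he is last. If he picks a vertex of $X$, the two positions differ only by an isolated root, and he wins. Suppose that, before this happens, Avoider picks $p$, $q$ or the last unpicked vertex of $X$. Let $R'$ be the updated version of $R$ just before that move, and let $a\in X$ be unpicked at that time. The position in $H_1$ then has outcome $\E$, so $R'^{-a}$ is unsafe. After her move, the position contains $R'^{-a}$ and a disjoint 1-edge $\{p\}$ or $\{q\}$, so he wins. If none of this happens, she fills an edge of $R$.
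\end{proof}

A \emph{thread} consists of distinct vertices $v_0,\dots,v_\ell$ and distinct edges $e_i\supseteq\{v_{i-1},v_i\}$ of size 2 or 3, for $1\le i\le\ell$, such that $v_1,\dots,v_{\ell-1}$ have degree 2 and the third vertex of each 3-edge has degree 1. It is \emph{pendant} if $v_\ell$ has degree 1. In a pendant thread we also allow $e_\ell=\{v_{\ell-1}\}$, with no vertex $v_\ell$. A \emph{run} is a nonempty sequence of consecutive 3-edges of a thread. To \emph{lengthen} a run is to insert one more 3-edge in it, which adds two vertices.

\begin{lemma}\label{lem:pendant}
Lengthening a run of a pendant thread preserves the outcome.
\end{lemma}

\begin{proof}
Fix the rest of the hypergraph, and write $o(\sigma)$ for the outcome when the sizes of $e_1,\dots,e_\ell$ form the word $\sigma$. Theorem~\ref{thm:known}(d) and Lemma~\ref{lem:tail} give
\[o(\sigma3)=o(\sigma),\qquad o(\sigma32)=o(\sigma2),\qquad o(\sigma22)=o(\sigma1).\]
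By Theorem~\ref{thm:known}(c), $o(\sigma21)$ and $o(\sigma31)$ equal $\SL$ if $o(\sigma)=\A$, and $\E$ otherwise. These rules give $o(\alpha3\beta)=o(\alpha33\beta)$ directly when $\beta$ has at most one letter, and by induction on the length of $\beta$ in general.
\end{proof}

\begin{proposition}\label{prop:thread}
Let $0\le t\le5$. In a thread with at least $t$ roots, lengthening a run of at least $3^{6-t}$ edges preserves the outcome. In particular, any run of $730$ edges may be shortened to $729$.
\end{proposition}

\begin{proof}
Let $H$ and $H'$ be the hypergraphs before and after lengthening. If $t=5$, both contain two disjoint nunchakus and have outcome $\E$. For $t\le4$, we use induction on $n(H)$. Since $H$ and $H'$ have the same parity, it suffices to match each move in either of them with a move by the same player in the other, so that the resulting outcomes are equal. A move outside the thread is matched with itself.

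A move on the thread affects at most two consecutive edges of the run. It leaves intact a subrun of at least $3^{5-t}$ edges if played in $H$, and of at least $3^{5-t}+1$ edges if played in $H'$. So it can be matched in such a way that the results differ by lengthening a run of at least $3^{5-t}$ edges. If Avoider has picked the third vertex of a 3-edge, the thread gains a root and the induction hypothesis applies. After any other move on the thread, that run lies in a pendant thread and Lemma~\ref{lem:pendant} applies.
\end{proof}

\section{Linear hypergraphs of rank 3 and minimum degree 4}\label{sec:degree}

This section proves the conjecture of \cite{GGP}.

\begin{theorem}\label{thm:degree}
Every nonempty linear hypergraph of rank 3 with minimum degree at least 4 has outcome $\E$.
\end{theorem}

Deleting vertices of degree at most 3 one after the other gives the following consequence.

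\begin{corollary}\label{cor:sparse}
A board $H$ with $o(H)\ne\E$ satisfies $m(H)\le3n(H)$.
\end{corollary}

Give weight 1 to each 3-edge and weight 2 to each root. Let $T(H)$ be the total weight, $w(v)$ the weight of the edges containing $v$, and $w(uv)$ the weight of the edge containing $u$ and $v$, or 0 if there is none. Up to scaling, this is the potential of Erd\H{o}s and Selfridge \cite{ES}. The idea of using linearity to limit its loss in each round comes from Beck's criterion for Maker \cite{Beck}. The additional difficulty here is that all the weight could gather on the vertex that Enforcer picks last.

A \emph{matching} is a set $M$ of disjoint roots. We write $v'$ for the partner of a vertex $v$ covered by $M$. We call $M$ \emph{near-perfect} if it leaves exactly one vertex uncovered, and we then call the edges outside $M$ \emph{links}.

\subsection{Reaching a near-perfect matching}

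\begin{lemma}\label{lem:weight}
In an odd safe board $B$, every vertex lies in at most $n(B)-T(B)-1$ edges of size 3.
\end{lemma}

\begin{proof}
For a component with $t$ edges of size 3, the value of $n-T$ is $t+1$, $t$, $t$ or $t-2$ in the four cases of Lemma~\ref{lem:safe}. In the last case, every vertex misses at least two edges. Since $B$ is odd, the first case occurs.
\end{proof}

\begin{proposition}\label{prop:opening}
Suppose that some odd board $H$ of minimum degree at least 4 has $o(H)\ne\E$. Then there is a board $P$ with $o(P)\ne\E$ and a near-perfect matching of $P$, whose links have total weight $L$, such that:
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item $T(P^{-u})\ge n(P)$ for every vertex $u$;
\item $n(P)\ge7$, and either $P$ has minimum degree at least 3 or $3L\ge n(P)+13$;
\item if $P$ has minimum degree at most 2 and some vertex lies in three roots, then $L\geq8$.
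\end{enumerate}
\end{proposition}

\begin{proof}
We start from $P=H$ and play rounds as follows. Take a maximum matching $M$ of $P$, and let $U$ be the set of uncovered vertices. Its size is odd and it contains no root. We stop if $|U|=1$ and at least one round has been played. Otherwise, Enforcer picks $y\in U$ with $w(y)$ minimum, breaking ties in favour of vertices that lie in a root. We show below that $P^{-y}$ has no apex. Avoider then picks the vertex $x$ given by Lemma~\ref{lem:move}, and we continue with $P^*=P^{-y+x}$.

Note that $x\in U$ and that $x$ lies in no root of $P$. Its degree is thus $w(x)\ge w(y)$, and each of its surviving edges gains one unit of weight. Hence, for all $u\in V(P^*)$,
\begin{equation}\label{eq:round}
T(P^*)\ge T(P)-1,\qquad T((P^*)^{-u})\ge T(P^{-u})+w(yu)-2.
\end{equation}

Consider the first round. For $u\neq y$, the board $H^{-y-u}$ is odd with minimum degree at least 2, so it is unsafe, and $H^{-y}$ has no apex. Also, $H^{-u}$ has minimum degree at least 3, so it has at least $n(H)-1$ edges, and more if $w(yu)=0$. By \eqref{eq:round}, property (i) holds after the first round and is preserved by later rounds.

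Consider a later round, so that $|U|\ge3$, and suppose that $B=P^{-y-u}$ is safe. If $v\in U\setminus\{y,u\}$ lies in no root of $B$, then Lemma~\ref{lem:weight} and (i) give
\[w(y)-3\le w(v)-1-w(vu)\le\deg_Bv\le n(B)-T(B)-1\le w(y)-w(yu)-3.\]
So $\{v,u\}$ is a root, $w(v)=w(y)$ and $w(yu)=0$. If instead $v$ lies in a root of $B$, then $u$ is covered by $M$ and this root is $\{v,u'\}$, because $B$ contains no $P_3$. Either way, $u\notin U$.

Take distinct $v_1,v_2\in U\setminus\{y\}$. They are not both joined to $u'$ by roots, so we may assume that $v_1$ is of the first kind. Then $\{v_1,u\}$ is a root, so by maximality of $M$ no other vertex of $U$ is joined to $u'$ by a root. Hence $\{v_2,u\}$ is a root too. By the tie-breaking rule, $y$ lies in a root $\{y,p\}$, and we have seen that $p\notin\{u,u'\}$. The paths $v_1uv_2$ and $ypp'$ are disjoint, which contradicts $o(P)\ne\E$. So $P^{-y}$ has no apex.

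Let $P$ be the final board, reached after $r\ge1$ rounds. The first round creates at least three disjoint roots, and the size of a maximum matching never decreases, so $n(P)\ge7$. Summing degrees gives $3T(H)\ge4n(H)+4k(H)$. With \eqref{eq:round} and $n(H)=n(P)+2r$, we obtain
\[3(L-1)=3(T(P)-n(P))\ge n(P)+5r+4k(H).\]
If $P$ has a vertex of degree at most 2, then $r\ge2$, which gives (ii). The roots created in one round are disjoint, so a vertex in three roots requires $r\ge3$ or $k(H)\ge1$. This gives (iii).
\end{proof}

\subsection{The endgame}

\begin{lemma}\label{lem:links}
Let $P$ be a board with $o(P)\ne\E$ and a nonempty near-perfect matching $M$ that leaves $y$ uncovered. Then some vertex $z\ne y$ lies in all the links that avoid $y$.
\end{lemma}

\begin{proof}
Every vertex of $P^{-y}$ lies in a root, so $P^{-y}$ has an apex $z$ by Lemma~\ref{lem:move}. A link avoiding $y$ and $z$ would have its vertices in distinct edges of $M$, all but at most one of which survive in $P^{-y-z}$. Its component would then contain two roots.
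\end{proof}

\begin{proposition}\label{prop:endgame}
No board $P$ has all the properties listed in Proposition~\ref{prop:opening}.
\end{proposition}

\begin{proof}
Suppose that $P$ does, with matching $M$, and let $y,z$ be as in Lemma~\ref{lem:links}. Any link containing $z'$ contains $y$, so $z'$ has degree at most 2. Therefore
\begin{equation}\label{eq:L}
3L\ge n(P)+13,\qquad L\ge7,\qquad L\ge8\text{ if some vertex lies in three roots.}
\end{equation}
Note that $L$ does not depend on the choice of $M$. Note also that a link together with the edges of $M$ that it meets is unsafe.

\begin{claim}
We may assume that exactly one link avoids the uncovered vertex.
\end{claim}

\begin{proof}[Proof of the claim]
Let $\mathcal Z$ be the set of links avoiding $y$, and $\mathcal Y$ the set of links avoiding $z$ and $z'$. Let $\alpha$ be the weight of $\mathcal Y$. Property (i) for $u=y$ and $u=z$ gives $\mathcal Z\ne\varnothing$ and $\alpha+w(yz')\ge3$. Assume $|\mathcal Z|\ge2$. It suffices to show that $\{y,z'\}$ is a root and $|\mathcal Y|=1$, as we can then replace $\{z,z'\}$ by $\{y,z'\}$ in $M$. This is clear if $\alpha\le1$, so assume $\alpha\ge2$.

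In the even board $Q=P^{-z'}$, only $y$ and $z$ can lie in no root. If one of them does and Avoider picks it, she creates two disjoint roots, each joining two edges of $M\setminus\{\{z,z'\}\}$. This yields a $C_4$ or two disjoint copies of $P_3$. By Lemma~\ref{lem:move}, $Q$ therefore has an apex $p$.

Since $\mathcal Y$ and $\mathcal Z$ are nonempty, $p\notin\{y,z\}$, and all their links meet $\{p,p'\}$. So $\mathcal Z$ consists of one link through $p$ and one link $g$ through $p'$. No edge $f$ of $Q^{-p}$ contains both $y$ and one of $z,p'$. Otherwise $f$, $g$ and the surviving edges of $M$ that they meet would form a connected board with two roots, or with one root and $\mu\geq1$. Hence $\mathcal Y$ is the single root $\{y,p\}$, and $w(yz)=0$. If $\{y,z'\}$ were not a root, we would have $L\le2+4+1$, with equality only if $z$ lies in three roots. This contradicts \eqref{eq:L}.
\end{proof}

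Let $y$ again denote the uncovered vertex, and let $e$ be the link avoiding it, of weight $\omega$. Say that $y$ lies in $\rho$ roots and $\tau$ edges of size 3, so that $L=2\rho+\tau+\omega$. There are no two disjoint unsafe subhypergraphs, so each link at $y$ contains a vertex of $e$ or the partner of one. Hence $\rho+\tau\le2|e|$.

\emph{We have $\rho\ge2$.} Otherwise $n(P)\ge1+2\rho+2\tau$, since $n(P)$ is odd, and \eqref{eq:L} gives $3\rho+(\rho+\tau)+3\omega\ge14$. But the left-hand side is at most 12 if $|e|=3$, and at most 13 if $|e|=2$.

\emph{There is no root $\{y,b\}$ with $b\in e$.} Otherwise, replace $\{b,b'\}$ by $\{y,b\}$ in $M$ and apply Lemma~\ref{lem:links}. Apart from $\{y,b\}$ and possibly an edge through $b'$, at most one edge contains $y$, and it meets $e$. If $|e|=3$, then $L\le7$, with equality only if $y$ lies in three roots, contrary to \eqref{eq:L}. If $e=\{b,c\}$, then $b$ lies in three roots, so $L\geq8$. Then $\{y,b'\}$ and $\{y,c\}$ are roots, and $yb'bc$ is a $C_4$.

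So we can write $e=\{b,c\}$ or $e=\{a,b,c\}$, where $\{y,b'\}$ and $\{y,c'\}$ are roots. The edge $e$ and the links through partners of its vertices have total weight at most 6, unless this weight is 7 and $y$ lies in three roots. By \eqref{eq:L}, there is a further link $f$, which contains $y$ and avoids these partners. By linearity and symmetry, assume $c\notin f$.

If $|e|=2$, let $P'=P$. If $|e|=3$, then $P^{-a'}$ has no apex: it contains the paths $yb'b$ and $yc'c$, and a nunchaku through $e$ that avoids $y$. All its vertices other than $a$ lie in roots, so Lemma~\ref{lem:move} shows that $P'=P^{-a'+a}$ is a board with $o(P')\ne\E$. In both cases, $\{b,c\}$, $\{y,c'\}$ and the edges of $M$ disjoint from $e$ form a near-perfect matching of $P'$ that leaves $b'$ uncovered. The root $\{c,c'\}$ and what remains of $f$ are disjoint links avoiding $b'$. This contradicts Lemma~\ref{lem:links}.
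\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Let $H$ be a counterexample. It has no empty edge. Each $H^{-u}$ is nonempty with minimum degree at least 3, so it is unsafe by Theorem~\ref{thm:known}(c) and Lemma~\ref{lem:safe}. Hence $H$ has no apex, so it has no 1-edge and is a board. If $H$ is even, then Lemma~\ref{lem:move} gives an odd counterexample $H^{+x}$. Propositions~\ref{prop:opening} and~\ref{prop:endgame} rule out odd counterexamples.
\end{proof}

\section{Arbitrary linear hypergraphs of rank 3}\label{sec:main}

\subsection{Some exceptional boards}

The exceptional graphs are $C_5$ and the bull \cite{GGP}. Here are two examples with 3-edges. The \emph{tripod} consists of three paths $za'a$, $zb'b$, $zc'c$ and the 3-edge $\{a,b,c\}$, so it has six roots. The \emph{Pappus configuration} is a connected 3-uniform 3-regular board with nine vertices, so it has excess 9.

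\begin{proposition}\label{prop:examples}
The tripod and the Pappus configuration are exceptional.
\end{proposition}

\begin{proof}
Both are odd, so Enforcer starts when he is last. In the tripod, deleting $z$ leaves a nunchaku and deleting any other vertex leaves a $P_3$, so there is no apex. If Enforcer picks $z$ or $a$, the other one becomes an apex. If he picks $a'$, then Avoider picks $a$ and obtains $C_5$. His other moves are symmetric.

In the Pappus configuration, deleting a vertex $y$ leaves eight vertices and excess 4, which is unsafe by Lemma~\ref{lem:safe}. Deleting also a non-neighbour of $y$ leaves three 3-edges, which is safe by Lemma~\ref{lem:circuit}. So there is no apex, but every first move of Enforcer creates one.
\end{proof}

\subsection{Structural characterisation when Enforcer is the last player}

A board is \emph{fully reduced} if it is reduced and has no run of 730 edges. By Theorem~\ref{thm:known}(d) and Proposition~\ref{prop:thread}, every board can be made fully reduced without changing its outcome. Edges of size 1 are dealt with by Theorem~\ref{thm:known}(c). The following theorem therefore covers all linear hypergraphs of rank 3.

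\begin{theorem}\label{thm:main}
There is a finite family $\mathcal F$ of boards, each with fewer than $10^8$ vertices and at most six 2-edges, such that the following are equivalent for every fully reduced board $H$:
\begin{enumerate}[label=\textup{(\arabic*)},noitemsep]
\item Avoider wins on $H$ as second-to-last player.
\item All components of $H$ are isolated vertices, isolated 2-edges, cycles or prisms, except for at most one, which has an apex or is isomorphic to a member of $\mathcal F$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
The outcome of a linear hypergraph $H$ of rank 3 can be computed in time $O(n(H)+m(H))$.
\end{corollary}

We bound first the number of roots of an exceptional board, then its excess. Both proofs take a smallest counterexample and look for a vertex whose deletion creates no apex and costs no more than the Descent Lemma gives back.

\subsubsection{The number of roots}

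The tripod shows that the next bound is tight.

\begin{proposition}\label{prop:roots}
An exceptional board has at most six roots.
\end{proposition}

\begin{proof}
Take a counterexample $H$ with $n(H)$ minimum, and then $m(H)$ minimum. It is reduced. By the Descent Lemma, it is odd, and
\begin{equation}\label{eq:span}
\text{every connected non-spanning subhypergraph with at least six roots has an apex.}
\end{equation}

\begin{claim}\label{cl:cut}
Let $F$ be a connected subhypergraph with $k(F)\ge7$, and let $e$ be a 3-edge of $F$ such that no component of $F-e$ contains all roots of $F$. Then a safe component of $F-e$ contains a vertex $y$ of degree 1 in $F$ such that some component of $F^{-y}$ has at least six roots.
\end{claim}

\begin{proof}[Proof of the claim]
At least two components of $F-e$ have roots, so one of them, $S$, is safe and thus a rooted tree. If $S$ is a single root, it meets $e$ in one vertex. Otherwise it has at least three vertices of degree 1, and meets $e$ in at most two. So $S$ has a vertex $y\notin e$ of degree 1. The edges of $F$ outside $S$ remain connected in $F^{-y}$.
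\end{proof}

Take a minimal connected subhypergraph with at least seven roots. If it is a graph, it has an apex by Theorem~\ref{thm:known}(e). Otherwise, Claim~\ref{cl:cut} and \eqref{eq:span} apply. Either way, we obtain a connected subhypergraph $F$ with $k(F)\ge6$ that has an apex $z$. Let $N=H^{-z}$, which is unsafe.

\begin{claim}\label{cl:unique}
If $C$ is a circuit of $N$ and $e\in E(H)\setminus E(C)$, then $H-e$ has no apex.
\end{claim}

\begin{proof}[Proof of the claim]
The circuit $C$ shows that $z$ is not an apex, so consider $u\ne z$. Each component of $F^{-z}$ has at most one root. Let the \emph{share} of an edge $f\ni z$ of $F$ consist of the roots of the components that $f$ meets, and of $f$ itself if it is a root. Shares have at most two elements, and every root of $F$ is in a share.

Deleting $e$ destroys one edge at $z$ or alters one component of $F^{-z}$, at most. Deleting $u$ alters at most one component, and destroys at most one edge at $z$, which meets that component. So each of the two deletions endangers only the roots of one share. At least two roots survive and remain connected to $z$, so $(H-e)^{-u}$ is unsafe.
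\end{proof}

\begin{claim}\label{cl:all}
Every circuit $C$ of $N$ contains all 3-edges of $H$, and every vertex of $N$ outside $C$ lies in at least two roots of $H$.
\end{claim}

\begin{proof}[Proof of the claim]
If $y\notin V(C)$ has degree 1 in $H$, then $H^{-y}$ has no apex by Claim~\ref{cl:unique}. By \eqref{eq:span}, no component of $H^{-y}$ then has six roots or more.

Suppose that a 3-edge $e$ is not in $C$. By Claim~\ref{cl:unique}, $\main(H-e)$ is exceptional, so it has at most six roots by minimality. Claim~\ref{cl:cut}, applied to $H$, gives a vertex $y$ in a safe component of $H-e$, hence outside $C$, that contradicts the previous paragraph. So vertices outside $C$ lie in roots only. One of degree 1 would give the same contradiction.
\end{proof}

By Theorem~\ref{thm:known}(e), $H$ has a 3-edge. Claim~\ref{cl:all} then shows that $N$ contains no $P_3$, so its roots are disjoint. Let $C$ be any circuit of $N$. Each vertex $y$ of $N$ outside $C$ lies in the root $\{y,z\}$ and in a root $\{y,y'\}$ of $N$. Two such vertices would give a $P_3$ disjoint from $C$. As $H$ and $C$ are odd, there is exactly one. Hence $N$ is connected and $\ex(N)\ge2$.

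Since all 3-edges are in $C$ and $\ex(C)=1$, there is no prism in $N$. If a vertex $v$ of a 3-edge had degree 1 in $N$, then $N^{-v}$ would have positive excess. It would thus contain a circuit missing a 3-edge, which is impossible. So every vertex of a 3-edge that has degree 1 in $C$ lies in a root of $N$.

It follows that $N$ has at least two roots. This is clear if $C$ has a root. Otherwise $C$ has at least four edges, so by \eqref{eq:id} it has at least two vertices of degree 1, one of which is not $y'$.

We may therefore take $C$ to be a nunchaku. Its first root, its first 3-edge, and the root through the degree-1 vertex of that 3-edge form another nunchaku. By Claim~\ref{cl:all}, $H$ has only one 3-edge. So $N$ consists of a 3-edge $\{a,b,c\}$ and three disjoint roots $\{a,a'\}$, $\{b,b'\}$, $\{c,c'\}$. Each of $a',b',c'$ is missed by a circuit, so it is joined to $z$ by a root. There is a seventh root, say $\{z,a\}$.

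The even board $H^{-b'}$ has no apex, since it has three roots at $z$ and a nunchaku avoiding $z$. All its vertices other than $b$ lie in roots, and picking $b$ creates the 4-cycle $zacc'$. This contradicts Lemma~\ref{lem:move}.
\end{proof}

\subsubsection{The excess}

We make no attempt to optimise the next constant.

\begin{proposition}\label{prop:excess}
An exceptional board has excess less than $10^4$.
\end{proposition}

\begin{proof}
Let $\Psi=\ex+108k$. Suppose that some exceptional board $H$ has $\Psi(H)\ge10^4$, and choose it with $n=n(H)$ minimum. It is reduced, and it is odd by the Descent Lemma. Proposition~\ref{prop:roots} gives $\ex(H)\ge9352$, and Corollary~\ref{cor:sparse} then gives $n>1870$. Call a vertex \emph{light} if its degree is at most 18. The average degree is at most 9, so there are more than 900 light vertices.

Call a light vertex $y$ \emph{cheap} if $\Psi(\main(H^{-y}))\ge\Psi(H)-109$. By Lemma~\ref{lem:delete}, this holds when $\main(H^{-y})$ contains all roots of $H$. Every vertex of degree 1 is cheap as well. Indeed, if it lies in a root, its deletion costs 109 and keeps the board connected. Otherwise, its deletion costs 1 and cuts off at most one safe component, which has $\Psi\le108$.

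If $y$ is cheap, then $H^{-y}$ has an apex, since otherwise the Descent Lemma would give a smaller counterexample. We call any such apex a \emph{hub}. By Lemma~\ref{lem:delete}, a hub $z$ has degree at least $\ex(H)/6-18>1500$, and every component of $H^{-z}$ has excess at most 108.

\begin{claim}\label{cl:cheap}
For all but at most 600 light vertices $y$, some cheap vertex lies outside $\main(H^{-y})$, and hence outside every circuit that avoids $y$.
\end{claim}

\begin{proof}[Proof of the claim]
Let $y$ be a light vertex for which this fails, other than the at most 12 vertices that lie in roots. As $y$ is not cheap, some root $e$ lies in a safe component $S$ of $H^{-y}$, which is a rooted tree. No vertex of $S$ has degree 1 in $H$, so all degree-1 vertices of $S$ are neighbours of $y$. There are between 2 and 36 of them, so $n(S)\le70$ by Lemma~\ref{lem:safe}.

Adding to $S$ the edges at $y$ that meet it gives a connected board with at most 89 vertices, a root and $\mu\ge1$. It is unsafe, so it contains every vertex whose deletion leaves $e$ in a safe component. Thus the claim fails for at most $12+6\cdot89$ light vertices.
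\end{proof}

In particular, there is a cheap vertex, so there is a hub $z$.

\begin{claim}\label{cl:two}
There is a second hub.
\end{claim}

\begin{proof}[Proof of the claim]
It suffices to find a cheap vertex outside some circuit of $H^{-z}$. Let $N=\main(H^{-z})$.

Suppose that $N$ is even, so $\ex(N)\geq2$. If $y$ has degree 1 in $N$, then $N^{-y}$ has odd positive excess and at most two components. It is unsafe, since otherwise one component would be a rootless tree and the other would reduce to the prism, making $N$ safe. The number of such vertices $y$ is at least $2n(N)-3m(N)=(n(N)-3\ex(N))/2$. In the other components of $H^{-z}$, at least half of the vertices have degree at most 2. Altogether, at least $(n-1-324)/2>600$ light vertices lie outside some circuit of $H^{-z}$, and Claim~\ref{cl:cheap} concludes.

Suppose that $N$ is odd. Since $H^{-z}$ is even, another component $S$ is a rootless tree. We may assume that no vertex outside $N$ is cheap, so none has degree 1 in $H$. Then $S$ is not a single vertex, and it has a leaf-edge with two degree-1 vertices, both neighbours of $z$. They are not both joined to $z$ by roots, as this would give a $P_3$ disjoint from $N$. So one of them, $y$, lies in exactly two edges: a 3-edge of $S$ and a 3-edge $\{y,z,p\}$.

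As $y$ is not cheap, some component $S'$ of $H^{-y}$ is a rooted tree. It is disjoint from $N$, so its degree-1 vertices are among the four neighbours of $y$. In particular $S'$ has at most three edges, so $z\notin V(S')$. Thus $S'$ is a connected subhypergraph of $H^{-z}$ with a root, and it is disjoint from $S$. Only $p$ can then have degree 1 in $S'$, which contradicts Lemma~\ref{lem:safe}.
\end{proof}

Let $\bar z\ne z$ be a hub, and let $D$ be its component in $H^{-z}$, so that $\mu(D)+k(D)\le109$. Remove the node $\bar z$ from the incidence graph of $D$. Call a resulting component a \emph{branch} if it is acyclic, has no root, and includes exactly one edge at $\bar z$. Any other component, with $j$ edges at $\bar z$, contributes at least $\max(1,j-1)\ge j/2$ to $\mu(D)+k(D)$. So there are at least $1500-218>1200$ branches. Each of them has a 3-edge with two vertices of degree 1 in $D$. As $H$ is reduced, one of these two is a neighbour of $z$. We call it the \emph{tip} of the branch. Tips have degree 2 in $H$.

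\begin{claim}\label{cl:three}
There is no third hub.
\end{claim}

\begin{proof}[Proof of the claim]
Delete any two vertices other than $z$ and $\bar z$. This alters at most two branches and destroys at most two edges at $z$. So we can find ten intact branches whose tips are still neighbours of $z$. With $\bar z$, they form a rootless tree. Add $z$ and the edges joining it to the ten tips. There are at least five such edges, and each brings at most one further vertex. We get a connected board of excess at least 3, which is unsafe.
\end{proof}

Let $C$ and $\bar C$ be circuits of $H^{-z}$ and $H^{-\bar z}$ respectively. Each contains at most one hub and has maximum degree at most 4. Deleting that hub leaves at most eight components, each of which meets at most one branch. So more than 600 tips lie outside both circuits. By Claim~\ref{cl:cheap}, so does some cheap vertex $y$. An apex of $H^{-y}$ is then neither $z$ nor $\bar z$, which contradicts Claim~\ref{cl:three}.
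\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
We first show that a fully reduced connected unsafe board of excess $\ex<10^4$ has fewer than $10^8$ vertices. Call an edge \emph{ordinary} if it is a 3-edge with a vertex of degree 1. By \eqref{eq:id}, at most $k+m_0\le2\ex$ edges are not ordinary. Group the ordinary edges into maximal sequences in which consecutive edges share a vertex of degree 2. As the board is not a cycle, each sequence has two ends, each at a vertex of degree at least 3 or at a vertex of degree 2 in a non-ordinary edge. By \eqref{eq:id}, the number of ends is at most
\[\sum_{\deg v\ge3}\deg v+3(k+m_0)\le6\ex.\]
A sequence without its last edge is a run, so each sequence has at most 730 edges. Hence $m\le2\ex+3\ex\cdot730$, and $n<2m<10^8$.

Let $\mathcal F$ be the family of fully reduced exceptional boards, up to isomorphism. It satisfies the stated bounds by Propositions~\ref{prop:roots} and~\ref{prop:excess}. The equivalence of (1) and (2) follows from Theorem~\ref{thm:known}(b,c,f).

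We turn to the algorithm. A board can be fully reduced in linear time, by keeping a queue of leaf-edges and then traversing the runs once. By Theorem~\ref{thm:known}(f), safety can thus be tested in linear time. An empty edge gives outcome $\E$, and if there is a 1-edge, then Theorem~\ref{thm:known}(c) reduces the problem to one safety test.

Otherwise, we fully reduce $H$ and count its unsafe components. The outcome is $\A$ if there is none, and $\E$ if there are several. Suppose that there is exactly one, $K$. If $\ex(K)<10^4$, then $K$ has bounded size and exhaustive search takes constant time. If $\ex(K)\ge10^4$, then by Proposition~\ref{prop:excess} the outcome is $\SL$ if $K$ has an apex, and $\E$ otherwise. An apex has degree at least $\ex(K)/6$ by Lemma~\ref{lem:delete}. By \eqref{eq:id}, there are at most 12 such vertices, and we test each of them.
\end{proof}

\section*{Conclusion and perspectives}

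Together with \cite{GGP}, our results determine the winner of the Avoider-Enforcer game on every linear hypergraph of rank 3, for both choices of the last player.

It remains to list the family $\mathcal F$. Its members are probably far smaller than our bound suggests: the largest excess we know of is 9, attained by the Pappus configuration. A sharp version of Proposition~\ref{prop:excess} might bring a computer enumeration within reach and make the algorithm practical.

We do not treat non-linear hypergraphs of rank 3. Proposition~\ref{prop:thread} still holds for them, but the excess no longer measures Enforcer's advantage. For instance, any number of 3-edges through a common pair of vertices form a safe hypergraph, although their excess is unbounded.

\end{document}
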